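\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\im}{im}

\begin{document}
\begin{center}
\textbf{\Large A Short Proof of Mori's Parameterization of\\[3pt]
Stabilizing Controllers over Commutative Rings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\section{Introduction}\label{S:Intro}
The factorization approach~\cite{DLMS,VSF} describes a class of linear
systems by its commutative ring~$\cA$ of stable causal transfer
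functions. When a plant has right- and left-coprime factorizations
over~$\cA$, the Youla-Ku\v{c}era formula gives all of its stabilizing
controllers. Anantharam~\cite{Ana} showed, however, that a stabilizable
plant need not have such factorizations.

Mori~\cite{Mori99} found a parameterization which does without them.
Suppose that a plant~$P$ with $m$ inputs and $n$ outputs has a
stabilizing controller, and let $H_0$ be the resulting closed-loop
matrix. His theorem says that the closed-loop matrices of all
stabilizing controllers are exactly the nonsingular matrices of the form
\begin{equation}\label{E:Omega}
  \Omega(Q)=(H_0-F_1)\,Q\,(H_0-F_2)+H_0,\qquad
  F_1=\mat{E_n&O\\O&O},\quad F_2=\mat{O&O\\O&E_m},
\end{equation}
where $Q$ is a matrix over~$\cA$ and $E_k$ is the identity matrix of
size~$k$. In this paper we give a short proof of this theorem for every
commutative ring and every stabilizable plant.

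The idea is as follows. An affine change of variable turns closed-loop
matrices into projections onto one fixed module, the graph of~$-P$. If
$\Pi_0$ is such a projection, then so is $\Pi_0+\Pi_0X(E-\Pi_0)$ for
every~$X$, and any other such projection~$\Pi$ is obtained by taking
$X=\Pi$. Formula~(\ref{E:Omega}) is this expression written in the old
variable. The difficulty of the theorem is to find a parameter with
entries in~$\cA$, and it disappears because a stable projection is its
own parameter.

In~\S\,\ref{S:Prelim} we state the problem and review the earlier
proofs and the sources of our ingredients. The change of variable is
made in~\S\,\ref{S:Proj}, and the theorem is proved
in~\S\,\ref{S:Param}. The whole proof consists of the standard
identity~(\ref{E:inverse}), Lemma~\ref{L:proj} and
Theorem~\ref{T:main}. An example without coprime factorizations is
given in~\S\,\ref{S:Example}.

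\section{Preliminaries}\label{S:Prelim}

\subsection{Notations}
\paragraph{Commutative Rings}
Let $\cA$ be a commutative ring with $1\neq0$, possibly with
zerodivisors, and let $\cF\supseteq\cA$ be its total ring of fractions.
A fraction $a/d$ is a nonzerodivisor of~$\cF$ if and only if $a$ is a
nonzerodivisor of~$\cA$, and it is then a unit of~$\cF$.

\paragraph{Matrices}
We write $(\cA)_k$ and $(\cF)_k$ for the sets of square matrices of
size~$k$, and $E$ and $O$ for identity and zero matrices. A square
matrix over $\cA$ or~$\cF$ is \emph{nonsingular} if its determinant is
a nonzerodivisor, that is, if the matrix is invertible over~$\cF$.

\paragraph{Modules}
Matrices act on column vectors, and kernels and images are taken
over~$\cF$. A matrix $\Pi\in(\cF)_k$ is a \emph{projection onto} a
submodule $\cG$ of~$\cF^k$ if it maps $\cF^k$ into~$\cG$ and fixes
every element of~$\cG$.

\subsection{Feedback Stabilization Problem}\label{SS:Problem}
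Fix a plant $P\in\cF^{n\times m}$.
\begin{definition}\label{D:stab}
Let $C\in\cF^{m\times n}$. If $E_n+PC$ is nonsingular,\footnote{In
\cite{Mori99} its determinant is required to be a nonzerodivisor
``of~$\cA$''. The determinant lies in~$\cF$, and the requirement
concerns its numerator. In Mori's own example, recalled in
\S\,\ref{S:Example}, the determinant is $-1/2\notin\cA$.} the
\emph{closed-loop matrix} is
\begin{equation}\label{E:H}
  H(P,C)=\mat{(E_n+PC)^{-1}&-P(E_m+CP)^{-1}\\
              C(E_n+PC)^{-1}&(E_m+CP)^{-1}}.
\end{equation}
If moreover $H(P,C)\in(\cA)_{m+n}$, then $C$ is a \emph{stabilizing
controller} and $P$ is \emph{stabilizable}. The set of closed-loop
matrices of all stabilizing controllers is denoted by $\cH(P;\cA)$.
\end{definition}

We need the standard identity
\begin{equation}\label{E:inverse}
  H(P,C)=\mat{E_n&P\\-C&E_m}^{-1},
\end{equation}
in which each side exists exactly when the other does. Indeed, block
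elimination shows that the matrix being inverted has determinant
$\det(E_n+PC)=\det(E_m+CP)$, and multiplying it on the right
by~(\ref{E:H}) gives~$E$.

\subsection{Previous Results}\label{SS:Previous}
This subsection is for comparison and credit. None of the results in it
is assumed later.

The proof in~\cite{Mori99} builds on the stabilization theory of
Sule~\cite{Sule} and of Mori and Abe~\cite{MoriAbe}. It uses generalized
elementary factors to obtain coprime factorizations over several rings
of fractions of~$\cA$, applies the Youla-Ku\v{c}era formula over each of
them, and patches the parameters together. Mori later published an
elementary proof~\cite{Mori04}.

Over integral domains, Quadrat~\cite{Quad05,QuadII} obtained a
parameterization of the same controllers without localization; see also
the survey~\cite[\S\,3]{BtH}. His route has three stages. Stabilizing
controllers are first described as quotients of solutions of Bezout-type
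equations. These solutions are then parameterized by the module of
matrices~$Y$ for which $Y$, $PY$, $YP$ and $PYP$ are all stable.
Finally, generators of this module are found. For rational plants,
Furieri \emph{et al.}~\cite[Theorem~1]{FZPK} characterize the
closed-loop matrices by two affine equations, which are (\ref{E:affine})
below up to sign conventions. They form the controller as a quotient of
two blocks and verify four block identities in each direction.

The proof below has no quotients of blocks, no auxiliary module of
parameters and no block-by-block verification. The affine equations are
read off from~(\ref{E:inverse}), and both inclusions of the theorem come
from the single formula~(\ref{E:key}).

Its two ingredients are known. The affine relation between a closed-loop
operator and the projection onto the graph of the plant belongs to the
geometric theory of feedback~\cite{DGS,FGS}, and Quadrat uses such
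projections over integral domains~\cite{QuadI,QuadII}. The description
of the idempotents with a given image is a textbook fact of ring theory
(cf.\ the exercises of~\cite[\S\,21]{Lam}). Our point is that Mori's
formula is this fact after a change of variable.

The text of~\cite{Mori04} was not available to us, so we make no
line-by-line comparison with it. We recall that an explicit parameter
made from the blocks of $H(P,C)$ occurs in that line of
work~\cite{Mori04,SMR}, and we do not claim the resulting formula
for~$Q$ as new. Our accounts of~\cite{DGS,FGS,Lam} and of Quadrat's
proofs are also from memory.

\section{Relationship between Closed-Loop Matrices and Projections}
\label{S:Proj}
Let $F_1$ and $F_2$ be as in~(\ref{E:Omega}), and put
\[
  J=F_1-F_2,\qquad U=\mat{E_n&P},\qquad V=\mat{P\\E_m}.
\]
Then $J^2=E$, and the graph of $-P$ is
\[
  \cG=\left\{\mat{-Pu\\u}\;\middle|\;u\in\cF^m\right\}
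     =\ker U=\im JV .
\]
For $H\in(\cF)_{m+n}$ define
\begin{equation}\label{E:pi}
  \pi(H)=(F_1-H)J,\qquad\text{so that}\qquad E-\pi(H)=(H-F_2)J.
\end{equation}
The mapping $\pi$ is injective and sends matrices over~$\cA$ to matrices
over~$\cA$.

\begin{lemma}\label{L:proj}
A matrix $H\in(\cF)_{m+n}$ equals $H(P,C)$ for some
$C\in\cF^{m\times n}$ if and only if $H$ is nonsingular and $\pi(H)$ is
a projection onto~$\cG$.
\end{lemma}
\begin{proof}
By~(\ref{E:inverse}), $H$ is of the form $H(P,C)$ if and only if
$H^{-1}$ exists and has upper block row~$U$ and right block column~$V$;
the remaining block is free and defines~$-C$. For nonsingular~$H$, these
two conditions read
\begin{equation}\label{E:affine}
  UH=\mat{E_n&O}=UF_1,\qquad HV=\mat{O\\E_m}=F_2V .
\end{equation}
By~(\ref{E:pi}) they are equivalent to $U\pi(H)=O$ and
$(E-\pi(H))JV=O$. The former says that $\pi(H)$ maps into~$\cG$, and the
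latter that it fixes every element of~$\cG$.
\end{proof}

\section{Parameterization of Stabilizing Controllers}\label{S:Param}
From now on $P$ has a stabilizing controller~$C_0$. Put $H_0=H(P,C_0)$
and define $\Omega$ by~(\ref{E:Omega}). By Lemma~\ref{L:proj},
$\Pi_0=\pi(H_0)$ is a projection onto~$\cG$.

\subsection{The General Case}
Equality~(\ref{E:main}) below is the main theorem
of~\cite[Theorem~4.3]{Mori99}.

\begin{theorem}\label{T:main}
Let $\cA$ be a commutative ring and $C_0$ a stabilizing controller
of~$P$. The matrices $\Omega(Q)$ with $Q\in(\cA)_{m+n}$ are exactly the
matrices $H\in(\cA)_{m+n}$ for which $\pi(H)$ is a projection
onto~$\cG$. Consequently
\begin{equation}\label{E:main}
  \cH(P;\cA)=\{\Omega(Q)\mid Q\in(\cA)_{m+n},\
                 \Omega(Q)\text{ is nonsingular}\}.
\end{equation}
\end{theorem}
\begin{proof}
By~(\ref{E:pi}) we have $F_1-H_0=\Pi_0J$ and $(H_0-F_2)J=E-\Pi_0$. Hence
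(\ref{E:Omega}) becomes
\begin{equation}\label{E:key}
  \pi(\Omega(Q))=\Pi_0+\Pi_0\,JQ\,(E-\Pi_0).
\end{equation}

Let $Q$ be over~$\cA$, so that $\Omega(Q)$ is over~$\cA$. The right-hand
side of~(\ref{E:key}) maps into~$\cG$ because $\Pi_0$ does, and it fixes
every element of~$\cG$ because $E-\Pi_0$ vanishes there. So it is a
projection onto~$\cG$.

Conversely, let $H$ be over~$\cA$ and let $\Pi=\pi(H)$ be a projection
onto~$\cG$. Each of $\Pi$ and $\Pi_0$ fixes the image of the other, so
$\Pi_0\Pi=\Pi$ and $\Pi\Pi_0=\Pi_0$. Take $Q=J\Pi$, which is
over~$\cA$. Then (\ref{E:key}) gives
\[
  \pi(\Omega(Q))=\Pi_0+\Pi_0\Pi(E-\Pi_0)=\Pi_0+\Pi-\Pi_0=\pi(H),
\]
and therefore $\Omega(Q)=H$.

This proves the first assertion, and (\ref{E:main}) follows from it by
Lemma~\ref{L:proj}.
\end{proof}

The controllers themselves are obtained as
in~\cite[Corollary~4.1]{Mori99}. Denote by $\Omega_{ij}(Q)$ the blocks
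of $\Omega(Q)$, partitioned as in~(\ref{E:H}).

\begin{corollary}\label{C:controllers}
Under the same assumptions, the stabilizing controllers of~$P$ are
exactly the matrices
\[
  -\mat{O&E_m}\Omega(Q)^{-1}\mat{E_n\\O}
  =\Omega_{22}(Q)^{-1}\Omega_{21}(Q)
  =\Omega_{21}(Q)\Omega_{11}(Q)^{-1},
\]
where $Q\in(\cA)_{m+n}$ and $\Omega(Q)$ is nonsingular.
\end{corollary}
\begin{proof}
By~(\ref{E:main}) it suffices to show that each expression equals~$C$
when $\Omega(Q)$ is the matrix $H=H(P,C)$. For the first expression this
is~(\ref{E:inverse}). The lower left blocks of $HH^{-1}=E$ and
$H^{-1}H=E$ give $H_{21}=H_{22}C=CH_{11}$, and $H_{11}$ and $H_{22}$ are
invertible over~$\cF$ by~(\ref{E:H}). This gives the other two.
\end{proof}

\begin{note}
Commutativity served only to express invertibility by determinants. Let
$\cA$ be a subring, containing~$1$, of an arbitrary ring~$\cF$. If we
take (\ref{E:inverse}) as the definition of $H(P,C)$ and read
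``nonsingular'' as ``invertible over~$\cF$'', then Lemma~\ref{L:proj}
and Theorem~\ref{T:main} hold with the same proofs.
\end{note}

\subsection{The Case with Right- and Left-Coprime Factorizations}
In~\cite[Theorem~4.2]{Mori99}, the agreement of $\Omega$ with the
Youla-Ku\v{c}era formula is a step toward the general theorem. Here it
is a consequence, which we record for completeness.

Suppose that $P=ND^{-1}=\widetilde D^{-1}\widetilde N$, where the four
matrices are over~$\cA$ and $D$, $\widetilde D$ are nonsingular. Put
\[
  G=\mat{-N\\D},\qquad \widetilde G=\mat{\widetilde D&\widetilde N},
  \qquad\text{so that}\qquad \cG=\im G=\ker\widetilde G .
\]
The factorizations are \emph{coprime} if $SG=E_m$ and
$\widetilde GT=E_n$ for some $S$ and $T$ over~$\cA$. The
Youla-Ku\v{c}era formula for the closed loop is then
$\widehat H(R)=H_0+GR\widetilde GJ$.

\begin{proposition}
If the factorizations are coprime, then
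\[
  \{\Omega(Q)\mid Q\in(\cA)_{m+n}\}
  =\{\widehat H(R)\mid R\in\cA^{m\times n}\}.
\]
\end{proposition}
\begin{proof}
We use the first assertion of Theorem~\ref{T:main}. The matrix
$\pi(\widehat H(R))=\Pi_0-GR\widetilde G$ is a projection onto~$\cG$,
which gives one inclusion. For the other, put
$\Delta=\Pi_0-\pi(\Omega(Q))$. Since $\Delta$ maps into $\im G$, we have
$\Delta=GS\Delta$. Since $\Delta$ vanishes on $\ker\widetilde G$, which
contains the columns of $E-T\widetilde G$, we have
$\Delta=\Delta T\widetilde G$. Hence $\Delta=GR\widetilde G$ with
$R=S\Delta T\in\cA^{m\times n}$, and so $\Omega(Q)=\widehat H(R)$.
\end{proof}

\section{Example of Parameterization}\label{S:Example}
Let $\cA=\mathbb{Z}[\theta]$ with $\theta^2=-5$. The plant
$P=(1+\theta)/2$ has no coprime factorization, but it is stabilized by
$C_0=(\theta-1)/2$; see~\cite{Ana,Mori99b}. Here $1+PC_0=-1/2$, and
\[
  H_0=\mat{-2&1+\theta\\1-\theta&-2},\qquad
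  \Pi_0=\mat{3&1+\theta\\\theta-1&-2}.
\]
Another stabilizing controller is $C=(\theta-1)/4$. Its closed-loop
matrix, and the parameter which the proof of Theorem~\ref{T:main}
assigns to it, are
\[
  H=\mat{4&-2-2\theta\\\theta-1&4},\qquad
  Q=J\pi(H)=\mat{-3&-2-2\theta\\\theta-1&-4}.
\]
The parameter is not unique: we also have $H=\Omega(F_1)$.

\section{Concluding Remarks}
We have derived Mori's parameterization from the description of the
projections onto a fixed module. The proof makes no causality
assumption, and it gives the parameter of each stabilizing
controller~$C$ as $Q=J(F_1-H(P,C))J$, which does not depend on~$C_0$.
As in~\cite{Mori99}, one stabilizing controller must be given. Deciding
whether one exists is a separate problem, treated
in~\cite{MoriAbe,QuadI,Sule}.

\end{document}
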